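# Minimax Location on a Planar Network in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

The one-facility minimax location problem is considered on an undirected planar network with n nodes, the new facility being allowed anywhere on an edge. For each fixed ε > 0, a randomized procedure prepares the network in time O(n^(1+ε)). Thereafter, for any m existing facilities at nodes and any continuous increasing cost functions, time O(mn^ε) suffices to decide whether a given cost can be attained. The exact optimum is found within the same bound for linear costs and for piecewise algebraic costs of bounded complexity. Real arithmetic, inversion of a cost function, and solution of an equation of bounded degree are counted as unit operations.

Key words: Absolute center; facility location; minimax; nonlinear costs; planar networks.

## 1. Introduction

In the minimax location problem on a network, a new facility is placed at a node or on an edge so that the largest cost of travel to the existing facilities is least. The problem is due to Hakimi [9]. Dearing [7] allowed each cost to be any continuous increasing function of distance. He showed that an optimal location is an existing facility or a point where two costs balance, and he solved the problem on a tree. He left open the question of an efficient procedure for networks with cycles.

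This paper gives an almost linear procedure for undirected planar networks. Moreover, once the network has been prepared, the work needed for a new set of facilities and costs is nearly independent of the size of the network. The procedure is randomized. It decides attainability for all of Dearing's cost functions, and finds the exact optimum under a regularity condition stated in section 2.

For linear costs, the procedure of Kariv and Hakimi [12] takes time O(n² log n) on a planar network. Hooker [11] treats convex costs by dividing the network into treelike segments. Linear or nearly linear time is known for linear costs on trees [16] and cactus networks [2]. For planar networks no subquadratic bound appears to have been published, even for identity costs. If the costs are identities and the new facility must be at a node, subquadratic time follows from the method of Cabello [3], and the best published bound is n^(3/2), up to logarithmic factors, by Zheng and Prigan [18]. Cabello et al. [4] discuss the difficulty of extending such methods to points on edges.

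We first find the O(m) curves along which two largest costs balance. These form a farthest-site Voronoi diagram, as used by Aronov et al. [1] for location on a polyhedral surface. Each curve may cross a large part of the network, so the main task is to find its best crossing without examining the others. This is done in section 4.

Several ideas are borrowed. Locating a vertex among stored shortest paths, level by level, comes from planar distance oracles [5]. The search of section 3 is a relative of the tree elimination of Mozes and Prigan [17], whose oracle we use. We also use the random sampling of Clarkson and Shor [6] and the parametric search of Megiddo [15].

## 2. Formulation and Analysis

Let N be a connected, simple, undirected planar network with n nodes and positive edge lengths of sum Λ. Let a_1, …, a_m be distinct nodes, and let f_1, …, f_m be continuous increasing functions. Problem PN is to minimize

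f(x) = max_i f_i[d(x, a_i)]

over all points x of N. For z ≥ z_0 = max_i f_i(0), put r_i(z) = max{t ≤ Λ: f_i(t) ≤ z}. With r_i = r_i(z), we have f(x) ≤ z if and only if g(x) ≤ 0, where

g(x) = max_i {d(x, a_i) − r_i}.  (1)

Real arithmetic, drawing a uniform random number, and evaluating f_i or r_i take unit time. Call the costs *regular* if the following holds for every constant c and every signed sum s(z) of at most four terms r_i(z): in constant time, [z_0, ∞) can be divided into boundedly many intervals on which s(z) − c has constant sign. Linear costs are regular. When equations of bounded degree are solved in unit time, so are costs with boundedly many algebraic pieces of bounded degree. The travel time function of Kolesar et al. [14] is an example.

THEOREM: *Fix ε > 0. After a preparation of N in time O(n^(1+ε)), each of the following can be done in time O(mn^ε) for any nodes a_1, …, a_m.*

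*(a) Minimize (1) for given real r_i. Hence, for any continuous increasing costs and any z, find a point with f(x) ≤ z or determine that none exists.*

*(b) Solve PN exactly, if the costs are regular.*

*The results are correct with probability one, and the time bounds hold with high probability.*

Fix an integer L > 7/ε and put q = n^(1/L). The symbol Õ hides powers of log n that depend on L.

We first replace N by a simple plane triangulation G of bounded degree with O(n) vertices. Triangulate N with edges of length 2Λ, replace each node by a cycle of edges of length zero, and triangulate each face in zigzag fashion with further long edges. A point on a long edge is no better than its nearer end, so the optimum is unchanged.

Next add to each length an infinitesimal multiple of an independent random number in (0, 1), computing with lexicographically ordered pairs. Walks with different multisets of edges now have different lengths. Write ℓ(e) for the length of e, P(x, y) for the shortest path, and T_a for the shortest path tree rooted at a. Subtrees of T_a always contain a.

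Two known results are used.

(A) A planar graph can be prepared in time n^(1+o(1)) so that any distance is returned in time Õ(1) [17, Theorem 1.1]. This oracle only adds, subtracts and compares lengths, so it accepts lexicographically ordered vectors as lengths.

(B) In time Õ(n) the edges of G can be divided into nested regions of levels 1, …, L, with G the only region of level L ([8] applied recursively; see also [13]). A region of level h has O(q^h) vertices, of which O(q^(h/2)) are shared with other regions of that level. For h > 1 it consists of O(q) regions of level h − 1.

Let V_h be the set of shared vertices at level h, and V_0 the set of all vertices. Then V_0 ⊇ V_1 ⊇ … ⊇ V_L = ∅.

We now describe walking around a tree. A *dart* is a directed edge. A *corner* is the angle between consecutive darts leaving a vertex; in clockwise order it follows one and precedes the other. If a corner κ precedes uv, let κ⁺ be the corner following vu. The map κ → κ⁺ runs around a face, and its inverse is written κ → κ⁻.

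The *tour* of a tree moves from a corner κ preceding uv to κ⁺ if uv is a tree edge. Otherwise it *crosses* uv to the next corner at u. Each vertex has a fixed root corner, where tours of trees rooted there begin and end. A crossed dart and its crossed reverse form a *pair*. By the Jordan curve theorem, pairs never interleave. For a spanning tree, a pair encloses exactly the corners whose faces are separated from the root corner by its fundamental cycle.

A *ray* from a is a walk from a without immediate reversals, together with a corner at its last vertex. These walks form an infinite plane tree, whose tour orders the rays linearly. The tour of any tree rooted at a is a subsequence of this order.

A *sector* S is a segment of a tour, and its *range* is the interval of all rays between its two ends. An *exit* of S is a dart crossed by S whose reverse is not crossed by S. The sector is *tight* if no exit lies inside a pair crossed by S.

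Every sector J of a spanning tree is tight. Call an exit of J *forward* if its reverse comes later in the tour. Since pairs do not interleave, the forward exits follow all the others.

LEMMA 1: *Let ρ be the corner preceding the first forward exit of such a sector J, or the last corner of J if there is none. Repeating κ → κ⁺ from ρ moves forward until the end of J is reached or passed. Repeating κ → κ⁻ moves backward until its beginning is reached or passed.*

PROOF: Let the depth of a corner be the number of pairs enclosing it. The corners κ and κ⁺ have equal depth, and ρ has the least depth in J. A move in the wrong direction would exhibit a neighboring corner of J with smaller depth.

The at most four corners so obtained, with ρ distinguished, form the *chain* of J.

LEMMA 2: *After preparation in time n^(1+o(1)), the following take time Õ(1), for walks made of O(1) shortest paths and edges.*

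*(a) Perform one step of a bisection along a walk, or compare two rays.*

*(b) Decide whether a closed walk, taken modulo 2, separates two faces.*

*(c) Let F = P(b, u) be prolonged into a corner c at u. Let P(x, y) avoid b and have its ends off F. Decide whether it arrives at F on one side and leaves on the other, and if so find a common vertex.*

PROOF: (a) Choose O(log n) random edge sets of each density 1, 1/2, 1/4, …, down to about 1/n. Append to each length a coordinate 1. For each set append also (1, number of the edge) if the edge belongs to it, and (0, 0) otherwise. The oracle returns the sums of these coordinates along P(x, y).

With high probability, for all x and y, some set meets P(x, y) in a single edge lying near its middle, and that edge can be read off. Should this fail, we walk along the path. Membership in a shortest path is tested with three distances. Thus bisection finds where two walks part, which gives the order of two rays.

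(b) Modulo 2, the walk is a sum of O(1) fundamental cycles of one tree T_a and O(1) triangles of shortest paths. Fundamental cycles are handled by (a).

Consider a triangle xyz and a corner κ at a vertex w. Label the triangle so that d(x, w) + d(y, z) is least among the three such sums. If P(x, w) meets P(y, z), exchanging their parts shows that the three sums are equal. The meeting vertex then lies on all three sides, and the triangle is zero modulo 2.

A nonzero triangle reduces to a simple cycle. Let y′ and z′ be the vertices where P(y, z) parts from P(y, x) and joins P(x, z). The ray from x to κ avoids P(y, z), so after leaving P(x, y′) ∪ P(x, z′) it never meets the cycle. The side containing κ is therefore given by the cyclic order of y′, κ, z′ in the tour of T_x.

(c) In the tour of T_b, darts leaving F on one side precede c, and those on the other side follow c. Along P(x, y), position relative to c changes only on crossing F or on traversing an edge whose pair encloses c. The number of such edges is odd exactly when the triangle bxy separates c from the root corner. So (a) and (b) decide whether F is crossed, and bisection finds the place.

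## 3. Searching the Exits of a Sector

A *state* is a pair (a, t), where either t = L, or t < L and a ∈ V_t. A vertex x is *open* for the state if no vertex of P(a, x) other than a lies in V_t. The open vertices form a subtree U of T_a. The darts of T_a leaving U are *terminal*; for t = 0 all darts leaving a are called terminal.

For t > 0 let h be the largest integer below t with a ∈ V_h. Each open vertex x has a *successor* state:

- If P(a, x) meets V_(h+1) after a, and s is the first such vertex, the successor is (s, L). This occurs only when t = L.
- Otherwise it is (s, h), where s is the last vertex of P(a, x) in V_h.

In both cases x is open for its successor. Along a sequence of successors the level of the root first rises and then t falls, so the sequence has at most 2L states.

Cut the tour of U into *atoms*. Each terminal dart is an atom. The remainder is cut into maximal sectors whose vertices have a common successor, with root s say, and these are cut again at the root corner of s. Deleting P(a, s) identifies the range of such an atom, in order, with an interval of rays from s.

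Let X be the set of vertices of V_h that share a region of level h + 1 with a. A path from a stays in one such region until it reaches V_(h+1). Hence X contains all roots of successors and all heads of terminal darts. There are thus O(|X|) atoms. They are found by sorting X in tour order, and openness is then tested by bisection.

A region of level h + 1 has O(q^(1+h/2)) vertices of V_h, and there are O(n/q^(h+1)) such regions. All states together therefore have O(nq) atoms.

Put σ = 2^(2L²). Over the atoms of each state build a balanced tree with at most σ children per node. Its nodes are sectors, called *blocks*. A descent through 2L such trees that keeps two children at each node visits Õ(q) nodes.

PROPERTY 1: *After preparation in time Õ(nq²), the following holds. Let S be a tight sector of a subtree τ of T_a, with membership in τ testable in time Õ(1). Let θ be an unknown exit, and suppose that for any other exit one can tell in time Õ(1) on which side θ lies. Then a list of exits containing θ is found in time Õ(q).*

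PROOF: Each block stores a *witness*. If the block crosses a terminal dart, the witness is a ray ρ whose walk ends with that dart. Otherwise the block is a sector of the full shortest path tree, and the witness is its chain.

The search keeps a state (s, t), a walk π from a to s, a block, and an interval K of rays extending π. It starts at the top block of (a, L), with K the range of S. On passing to a child it intersects K with the child's range. From a nonterminal atom it passes to the top block of the successor, extending π.

A nonterminal atom crosses no dart of the shortest path tree of its state. Since the paths of τ are shortest paths, induction gives:

(∗) If a path of τ extends π and begins the walk of a ray in K, its part after π is P(s, x) for an open vertex x.

To *step* from a corner κ of S, examine the dart after it or before it. If that dart is an exit, it is *met* and put on the list. Otherwise we obtain κ⁺ or κ⁻ as a ray of S, and by tightness no exit lies between this ray and κ. To *follow* a walk, find its first dart outside τ, if any, and step from the corner preceding that dart.

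Suppose θ lies in K. At a block, follow the walks of all ends of children that lie in K. Unless θ is met, it lies within one child. Now test each child J, using the ray ρ of its witness.

If ρ is not strictly inside K, we already know on which side of ρ the exit θ lies. Otherwise follow the walk of ρ and, if it is in τ, step along the chain in both directions. Stop when an exit is met or a step ends at a corner not strictly inside K. No exit separates ρ from the stopping place, so we meet θ or learn its side of ρ.

If the walk leaves τ by a dart xy, we do stop. For otherwise (∗) shows that y is open and that the path of τ to y is the walk itself. By (∗), the walk of a terminal witness must leave τ. If we never stop, then by (∗) the corners reached are the rays of the chain. In that case J contains no exit and is discarded.

Of the remaining children, keep the last whose ρ precedes θ and the first whose ρ follows θ. One of them contains θ. At a terminal atom, follow the walk through its dart. By (∗) this walk is not in τ, so θ is met if it lies there. The search takes time Õ(q).

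Witnesses are computed for successors before their predecessors, and for children before their parents. The first forward exit of a block is found by this same search, started at that block. Lemma 1 then gives the chain.

## 4. Shortest Walks Out of a Sector

Let S be a sector of a subtree τ of T_a, with ends c and c′. The *vertices of S* are those having a corner in S. Let b be the last vertex common to the walks of c and c′. The two tree paths from b to these corners are the *flanks*.

A dart is *inner* if S crosses it, or if S runs along both sides of its edge. An edge is inner if one of its darts is. At a vertex of S off the flanks, all darts are inner. At a flank vertex, the inner darts are those whose rays lie in the range of S.

A walk that traverses an inner edge either uses an exit or *enters* S, by which we mean that it arrives along the reverse of an inner dart. If its last inner edge enters S, it arrives at a flank vertex or ends there.

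A pair crossed by S is *sealed* if it encloses no exit. The crossed darts that belong to no sealed pair form the *gate* of S. For a tight sector the gate is just the set of exits. For a gate dart e = uv and a vertex y, let

W(e, y) = P(a, u), e, P(v, y),

and let φ(e, y) be the length of this walk.

A walk is *clean* if it consists of a tree path from a, an exit, and a walk without inner edges. Let δ_S(y) be the least length of a clean walk to y, or ∞ if there is none. An *answer* for (S, y) is a gate dart e with

φ(e, y) ≤ δ_S(y).

The walk of an answer need not be clean. If the gate is empty, no answer is required.

PROPERTY 2: *After preparation in time Õ(nq⁴), an answer for (S, y) is found in time Õ(q), for any vertex y and any sector S of a subtree of T_a whose membership is testable in time Õ(1).*

The proof occupies this section. The first two lemmas allow a sector to be divided and to be moved to another root.

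LEMMA 3: *Let J be a segment of S. The gate darts of S crossed by J form a consecutive part of the gate of J. They form all of it if each end of J is an end of S or is next to a gate dart of S. In that case, if J crosses the exit of the optimal clean walk to y, every answer for (J, y) is an answer for (S, y).*

PROOF: Since pairs do not interleave, a pair within J is sealed in J if and only if it is sealed in S. Thus a gate dart of J is missing from the gate of S only if it belongs to a sealed pair enclosing an end of J. All darts between it and that end are then sealed too. This proves the first two statements. For the last, the optimal clean walk is also clean for J.

Suppose all vertices of S descend from s. Let τ′ be a subtree of T_s containing the paths from s to these vertices. Let S′ be a sector of τ′ whose range, with P(a, s) prefixed, is the range of S. We call S′ a *continuation* of S. The two sectors have the same flanks.

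LEMMA 4: *(a) Take P(a, s) followed by a path of τ′ to a vertex of S′, and possibly by a gate dart of S′. If this walk leaves τ, it does so by a gate dart of S. If it ends with a gate dart of S′, it does leave τ.*

*(b) An answer for (S, y) is obtained from an answer for (S′, y) in time Õ(1).*

PROOF: (a) The leaving dart is crossed by S. Suppose it belongs to a sealed pair. Every dart crossed from one member of that pair to the other joins two vertices of S by an edge outside τ, hence outside τ′. So S′ contains the same stretch of tour, and the dart is sealed in S′. It is then neither a tree dart nor a gate dart of S′, a contradiction. Finally, a dart of τ whose rays lie in the range belongs to τ′, so it is not a gate dart of S′.

(b) We may assume δ_S(y) is finite. The exit of the optimal clean walk is inner for S′. Consider the last edge of that walk that is inner for S′.

If it is used as an exit of S′, then d(a, s) + δ_S′(y) ≤ δ_S(y). Applying (a) to the answer for (S′, y) gives an answer for S.

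Otherwise the walk enters S′. It cannot enter at a flank vertex, since it would enter S as well. So it enters at y, and y is a vertex of S′ but not of S. Applying (a) to P(s, y) gives an answer. We compute both candidates, where defined, and take the better.

We now define the sectors to be stored. For a sector I and a segment J of it, let I|J be the shortest sector crossing all gate darts of I in J, if there are any. When J lies within one atom, I|J is called a *piece*.

For each block J of each state, list the pieces J|α over its atoms α. Build over this list a balanced tree with at most σ children per node. Each interior node represents the shortest sector containing its pieces and is called a *bundle*. By Lemma 3, the gates of its children partition its gate.

Any sector I of the open tree of a state has a *cover*: Õ(1) stored bundles and pieces, together with Õ(1) new pieces, whose gates partition the gate of I. Indeed, I consists of two partial atoms and O(log n) blocks. In each block, Lemma 3 shows that we need a consecutive part of the list, shortened at its two ends.

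These ends, and those of all pieces, are found by Property 1. Terminal darts are exits. Between consecutive terminal darts, I is a tight sector of the full shortest path tree, whose exits are the gate darts of I there.

A piece that is a terminal dart is its own answer. Every other piece has one child, namely its continuation in the open tree of the successor. The children of this continuation are the members of its cover, and new pieces are treated in the same way. There are at most 2L successive states, so Õ(nq) sectors are stored in all.

It remains to choose two of the σ children of a bundle O. Slit G along the flanks of O, from the corner c to the corner c′, and call the resulting plane graph G_O. Each flank vertex has an inner copy, which keeps the inner darts, and an outer copy. Flank edges are doubled. The faces are those of G, except that the faces of c and c′ open into the slit. The inner copies and the other vertices of O form the *wedge*.

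The tree paths in the wedge and the optimal clean walks, which use outer copies after their exits, form a tree T_O. It spans its component of G_O. Its tour from c to c′ crosses all its nontree darts and lists its corners in the order of their rays from a. For a child J, let Ĵ be the tight sector of T_O with the same ends as J.

The *witness* for J is one of the following.

- The chain of Ĵ, with no corner at an outer copy.
- A *barrier*. This consists of a corner ρ of Ĵ not at an outer copy, a dart next to ρ within Ĵ whose head x lies outside the wedge, and an answer e for (O, x). It is required that x be a flank vertex or that W(e, x) not be clean.

All walks in the witnesses we construct consist of O(1) shortest paths and edges. The *stored darts* of O are the darts e and the exits used by these walks, a barrier's dart being counted as part of its walk.

LEMMA 5: *Let e = uv be an answer for (O, x), where x is not a vertex of O. In time Õ(1) one can decide whether W(e, x) is clean. If it is, it is the path of T_O to x. If it is not, then φ(e, x) < δ_O(x), and one can find a flank vertex w on P(v, x) such that P(w, x) has no inner edge.*

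PROOF: The statement about T_O follows from the definition of an answer. An unclean W(e, x) has a different multiset of edges from every clean walk, which gives the strict inequality.

The last inner edge of W(e, x) cannot be an exit used after e, since that would give a clean walk shorter than φ(e, x). So W(e, x) is unclean exactly when its last inner edge enters O, necessarily at a vertex w of a flank F. Then w is the first vertex of the common subpath of P(v, x) and F.

There are three possibilities: v ∈ F; or b ∈ P(v, x); or P(v, x) arrives at F on the inner side and leaves on the outer side. In each case Lemma 2 gives a common vertex, and bisection gives the common subpath. We do this for both flanks and inspect the arriving edges.

LEMMA 6: *Given the witnesses of O and a vertex y, one can choose two children in time Õ(1) so that the best of their answers and the stored darts is an answer for (O, y).*

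PROOF: Assume that an optimal clean walk R to y exists and that no stored dart is an answer. Then the exit of R is not stored. Let κ be a corner at y, on the outer side if y is a flank vertex. It lies in Ĵ for the child J crossing the exit of R. As in Property 1, it suffices either to discard each child or to compare κ with its corner ρ. Lemma 3 then completes the proof.

Suppose the witness is a chain. The corner κ is not in the chain, since the exit of R is not stored. Consecutive corners of the chain are adjacent in the tour or lie just outside a pair. Lemma 2(b), applied to the fundamental cycles of these pairs, tells which pair encloses κ, if any. If one does, we can compare κ with ρ. If none does, κ is not in Ĵ.

Suppose the witness is a barrier. Let Z = P(w, x) be given by Lemma 5, with w = x if x is a flank vertex. If R met Z at a vertex p after its exit, then

φ(e, p) = φ(e, x) − d(p, x) ≤ δ_O(x) − d(p, x) ≤ δ_O(p),

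and e would be an answer for y. So R avoids Z after its exit. Outside the wedge it also avoids the walk of ρ, since they are paths of T_O that do not share an exit.

Let C be the closed walk formed by the walk of ρ, the barrier's dart, the reverse of Z, and P(w, a). It uses exactly one exit e′, and its two copies of P(a, b) cancel modulo 2. Travel from c along the tour of O to the exit of R, and then alongside R, keeping to the outer side of the flanks. This route crosses C only at e′, and only if e′ precedes the exit of R. Thus κ follows ρ exactly when C separates their faces from one another in the following sense: the face of κ is separated from the face of c. Lemma 2(b) decides this.

Once the witnesses at and below a stored sector are known, Lemmas 3, 4 and 6 give its answers in time Õ(q). We use two children at a bundle and all Õ(1) children at each of the at most 2L continuations along a descent. The stored darts are always included among the candidates.

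LEMMA 7: *If all witnesses below the bundle O are known, a witness for a child J can be found in time Õ(q³).*

PROOF: Let τ be the tree of O and a its root. We search Ĵ for its first forward exit θ, and stop at once if a barrier appears.

The search descends through the stored sectors below J. At a bundle it tests witnesses as in Property 1 and keeps two children. A barrier is tested by following the walk of its corner and stepping at its dart. At a continuation all children are kept.

The parts of a range not covered by children, called *gaps*, are passed to the search of Property 1, started at (s, L) for the root s of the sector. The rays beyond a terminal dart uv are cut at the root corner of v and passed to that search at (v, L). The ends of all these intervals, and the terminal darts, are followed.

*Evaluation of vertices.* The tree T_O is not known, so we evaluate a vertex x as follows. Take the answers for x from all children of O. For each stored sector S on the current descent, let π be the walk from a to its root. Take also the darts, if any, by which the following walks leave τ when prefixed by π:

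1. the walk of the answer for (S, x);
2. the tree paths to the two ends of S;
3. the tree path of S to x, if x is a vertex of S.

By Lemmas 3 and 4 these are gate darts of O, and the best candidate e is an answer for (O, x).

Call a walk *confirmed* if it is a path of τ, or if it is a clean walk W(e, x) obtained in this way with x not a vertex of O. Confirmed walks in the range of O are paths of T_O. A step from a confirmed corner leads into the wedge, leads to a confirmed walk, or yields a barrier.

To follow a walk, bisect for a confirmed initial part whose extension by one dart is unconfirmed, and step there. Unless a barrier appears, this dart is the first one outside T_O. So both operations of Property 1 are available.

*Claim.* Let R be a confirmed walk to x that extends π and begins the walk of a ray in the range of S. Let R′ be its part after π. Either R′ is a tree path of S, or all of the following hold: x is not a vertex of S; R′ is the optimal clean walk of S to x; and the computed answer for (S, x) has value exactly δ_S(x).

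If R is a path of τ, the first alternative holds by the definition of continuation. Suppose then that R = W(e, x) and that R′ leaves the tree of S. Consider its last edge that is inner for S.

Suppose this edge enters S at a vertex w. Then w is on a flank or equals x, and the tree path of S to w is shorter than the corresponding part of R′. If π followed by that path leaves τ, candidate 2 or 3 is better than e. If it does not, the dart along whose reverse R arrives at w is also inner for O. Then R enters O after leaving τ, and is not clean. Both cases are impossible.

So the last inner edge is used as an exit of S, and R′ has length at least δ_S(x). Candidate 1 is no better than e, which forces equality throughout. Finally, if x were a vertex of S, candidate 3 would be better than e. This proves the claim.

*The searches of Property 1.* A gap of S crosses only sealed darts, so by the claim a confirmed walk in a gap continues from the root of S as a shortest path. Beyond a terminal dart a confirmed walk is also a shortest path, since it has already left τ. Thus (∗) holds for confirmed walks, and the proof of Property 1 applies (∗) to no others. In particular, following the dart of a terminal atom either yields a barrier or shows that its walk is not in T_O.

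*The tests at a bundle S.* Here K is the range of S. Suppose a step at a dart xy ends at a confirmed corner strictly inside K. By the claim, the new walk is a path of T_S. It ends either in the wedge of S, or at a vertex off S where the answer has value δ_S(y).

Its end is the head of xy in G_S. This needs checking only if y is a flank vertex. In that case yx is inner or lies on a flank, because the corner is strictly inside the range. By the claim x is not an outer copy, so the head is the inner copy of y.

Three conclusions follow. First, if a stored walk of S leaves T_O, the step there cannot end strictly inside K, because T_S has only one path to each vertex. Second, steps along a stored chain that remain strictly inside K reach exactly its stored rays. Third, the step at a stored barrier cannot end strictly inside K. Its head is an outer copy, or else by Lemma 5 a stored dart has value less than δ_S there.

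Hence each test discards a child or compares θ with its witness, exactly as in Property 1.

Unless a barrier appears, the search therefore meets θ if θ exists. We then step around the face as in Lemma 1, obtaining the chain or a barrier. There are Õ(q²) evaluations, each taking time Õ(q). This proves the lemma.

Computing witnesses from the bottom upward takes time Õ(nq⁴). Given the sector S of Property 2, take its continuation in T_a, which is the open tree of (a, L). Construct its cover and the Õ(1) new pieces below it, and apply Lemmas 3, 4 and 6. This takes time Õ(q) and proves Property 2.

## 5. Solution of the Minimax Problem

For a vertex v put D_i(v) = d(a_i, v) − r_i. By the perturbation, these m numbers are distinct. Regard G as a triangulation of the sphere. For a point p of a face, with barycentric coordinates λ_v, put

D_i(p) = min_v {D_i(v) + M(1 − λ_v)},

where v runs over the three vertices of the face and M is sufficiently large. These functions are continuous and piecewise linear. Functions that tie at p attain their minima at different vertices, so at most three can tie at one value.

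The *descent* from p to a_i goes straight to a minimizing vertex v and then along P(v, a_i). If D_i ≤ D_k holds at some point of it, the inequality holds from there on, and the same is true of D_i < D_k. Indeed, D_i − D_k does not increase on the straight part. It vanishes at most once on an edge, changing sign there, and its negativity passes from a vertex to its parent in T_(a_i).

The vertices with D_i < D_j thus form a subtree A_ij of T_(a_i), if there are any, and the others form A_ji. If both are nonempty, the edges between them form a cycle of the dual graph. The set β_ij on which D_i = D_j is then a simple closed curve, crossing each of these edges once, in the order of the tour of A_ij.

The *diagram* of a set of indices consists of the points where the largest D_i is not unique. Its *arcs* are the closures of the components of the sets on which D_i = D_j exceeds all other functions. The next property is the analogue for networks of a result in [1].

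PROPERTY 3: *The diagram of k indices has at most 3k arcs.*

PROOF: We show that the set F_i on which D_i alone is largest is connected. Its complement is the union of the sets C_j = {D_i ≤ D_j}, j ≠ i.

If F_i were disconnected, a closed polygonal curve in this union would separate two points p, p′ of F_i. Divide the curve into parts, each within one C_j, and join the division points to a_i by descents. Modulo 2, the curve becomes a sum of closed curves, each within one C_j. The complement of C_j contains p and p′ and is connected, by descents to a_j. So none of these curves separates p from p′, a contradiction.

The diagram therefore has at most k faces. At a triple tie the three functions are locally affine, with affinely independent gradients, so every vertex has degree three. Euler's formula gives the bound.

LEMMA 8: *The part of β_ij on which D_k ≥ D_i is empty, the whole curve, or one interval. It is found in time Õ(q).*

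PROOF: First let A be any subtree of a shortest path tree with connected complement. A pair in its tour encloses all of the darts leaving A or none of them. So a sector beginning or ending with such a dart is tight. Its exits are the leaving darts it crosses, followed or preceded by darts whose pairs enclose all leaving darts. Given one leaving dart, Property 1 therefore finds the first and last leaving darts, or any place where a monotone test on them changes value.

Now color each vertex by the least of D_i, D_j, D_k. Triple ties correspond exactly to faces with three colors, and at each of them D_k − D_i changes sign along β_ij.

Suppose such a face exists. Each color class is then a subtree with connected complement. By planarity, the darts leaving it form two cyclic intervals according to the colors of their heads. There are thus exactly two such faces, at the two changes of color.

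If P(a_i, a_j) has a vertex of color k, then d(a_i, a_j) − r_i − r_j exceeds the corresponding numbers for the other two pairs. Hence one of the three nodes has paths to both others that avoid the third color. Bisection on these paths gives a leaving dart of each kind, and Property 1 finds the changes between them.

If no three-colored face is found, the sign of D_k − D_i is constant on β_ij. It is tested where P(a_i, a_j) crosses the curve.

Points of β_ij are ordered by the edges it crosses. Two triple ties in the same face are ordered by evaluating at one of them the third function of the other. This needs only comparisons at the three vertices of the face.

PROPERTY 4: *The arcs of the diagram of all m indices that cross edges of G can be found in time Õ(mq³).*

PROOF: We use random sampling as in [6]. Given a set I of more than q indices, choose ⌈q⌉ at random and compute their diagram from all triples. For each arc γ, list the indices of I whose functions are at least the sample maximum somewhere on γ. If there are no arcs, one sample function D_i is largest everywhere, and we make one list using the point a_i.

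There are O(m⁴) possible arcs, and no sample function exceeds the sample maximum. So with high probability every list has size O(|I| log n / q). Recurse on the lists. By Property 3 their total size grows by a factor O(log n) per level, and there are O(1) levels. The final lists have size at most q and total size Õ(m).

For every point p, some final list contains all indices whose functions are largest at p. To see this, let D_i be largest in the sample at p, and descend toward a_i until an arc is first reached. Such an arc is reached unless D_i is the sample maximum everywhere, in which case we go on to a_i. Every inequality D_k ≥ D_i that holds at p still holds there, so the corresponding list contains the required indices. For p on an edge of G, this list is found by bisection in time Õ(q). The largest functions at p are therefore found in time Õ(q).

For i and j in a common final list, let H_ij be the union of the final lists containing both. Use Lemma 8 and sorting to find the components of β_ij on which D_i exceeds all the other functions of H_ij except D_j. The ends of a true arc are triple ties of largest functions, so the arc is the closure of one of these components. Test each component that crosses an edge by finding the largest functions at one crossing. There are Õ(mq²) triples and components, which gives the bound.

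PROOF OF THE THEOREM: (a) Let x minimize g on G. If only one index i attains the maximum in (1), then x = a_i, since otherwise we could move toward a_i. In that case r_i is the least radius. This single candidate is evaluated directly.

Otherwise x is interior to an edge uv, and two maximizing indices i and j reach it through u and v respectively. Then u ∈ A_ij, v ∈ A_ji, and

g(x) = [d(a_i, u) + ℓ(uv) + d(v, a_j) − r_i − r_j]/2.  (2)

An index k gives a larger value at this balance point exactly when D_k(u) > D_i(u) and D_k(v) > D_j(v). The same condition describes when D_k exceeds D_i at the crossing of β_ij with uv. Thus the remaining candidates are precisely the crossings of edges by arcs of the diagram, with values (2).

The darts uv crossed by an arc of β_ij are the exits of a tight sector S of A_ij. If they pass from the last leaving dart to the first, we use two sectors. Every walk W(uv, a_j) is clean, since P(v, a_j) lies in A_ji. An answer for (S, a_j) therefore minimizes (2) over the sector. By Properties 2, 3 and 4, g is minimized in time Õ(mq³). Discarding infinitesimals gives an optimal point of N.

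(b) We apply parametric search [15]. The radii enter the procedure only through comparisons of a constant with a signed sum of at most four radii; the number M is never needed. The procedure has O(1) stages, each consisting of independent tasks of Õ(q⁴) operations, sorts, or selections of a minimum. With sorting networks, its comparisons fall into Õ(q⁴) rounds.

Let z* be the optimal cost. If z_0 is attainable we are done. Otherwise maintain z′ < z* ≤ z″, starting with z′ = z_0 and z″ = max_i f_i(Λ), and run the test of (a) for an unspecified z in (z′, z″). In each round, regularity supplies the values at which the comparisons can change. Bisection among them, with O(log n) uses of (a), shrinks the interval until it contains none.

At the end the run is the same for all z in (z′, z″). It reports that z is unattainable, since this is true just below z*. Hence z* = z″, and (a) gives an optimal point. The time is Õ(mq⁷), and the preparation takes Õ(nq⁴). Since L > 7/ε, the theorem follows.

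COROLLARY: *For each fixed ε > 0, the weighted absolute center and a minimum diameter spanning tree of N can be found in time O(n^(1+ε)) with high probability.*

The second statement holds because a shortest path tree from the unweighted absolute center has minimum diameter [10].

For costs that are only continuous and increasing, part (a) and bisection on z give a location within any additive tolerance η. This takes O(log(2 + Δ/η)) tests, where Δ = max_i f_i(Λ) − z_0. Whether the exact optimum can be found in almost linear time without regularity is not settled here.
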